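# Differentially-Private Release of Arbitrary Map Estimators over a Finite Report Space at the Optimal Subsampling Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum database that builds a radio environment map (REM) from crowdsourced reports must publish the map, and the map can reveal who reported. This paper determines how much data it can cost to make that release private. Suppose that reports come from a set of size $N$. Let $\mathcal A$ be any algorithm with output in a Euclidean unit ball of any dimension. We prove that some $\epsilon$-differentially private mechanism matches the squared error that $\mathcal A$ attains on a random $p$-fraction of the reports, on every dataset and for every true map. The match is up to any fixed factor above one and an additive term $\beta$, with $p=\Theta(\epsilon/\log(N/\beta))$. No sensitivity bound or statistical model is needed. Under approximate privacy the dependence on $\log N$ improves to a square root, and both dependences are optimal. As an application, we obtain a truthful, budget-feasible posted-price lottery that is private in both its payments and its map. The results are information-theoretic: the mechanism is not computationally efficient.**

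## I. Introduction

In database-driven spectrum sharing, a database administrator (DBA) answers access requests from a radio environment map (REM), which estimates the received signal strength across its service region. The DBA can buy the underlying measurements from mobile workers. A worker's bid, location and participation are sensitive, so the DBA needs a procedure that is both private and accurate.

Hu and Zhang [1] addressed this need with DPS, a reverse auction that selects winners greedily, interpolates their measurements by Kriging, and draws the price with the exponential mechanism [2]. Their privacy proof covers the price. The map, however, is also visible to users of the database. For fixed readings it is a deterministic function of the winner set, so a bid that changes the winners generally changes the map with certainty.

Protecting the map raises two difficulties. First, a construction pipeline may fit a variogram, select reports greedily and solve an ill-conditioned system, and it need not have any useful sensitivity bound. The greedy step already causes this problem in [1]. Second, a map has many coordinates. Sample-and-aggregate [3] avoids sensitivity bounds by running the algorithm on disjoint blocks of data, but with Gaussian noise in dimension $m$ it uses on the order of $\sqrt m/\epsilon$ blocks.

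We show that neither difficulty is a statistical obstacle when reports have finite precision. Write $y[p]$ for the dataset that keeps each report of $y$ independently with probability $p$. For every algorithm $\mathcal A$ with output in a unit ball, there is an $\epsilon$-differentially private mechanism $M$ such that

$$\mathbb E\|M(y)-\theta\|^2\le\frac1{1-\eta}\,\mathbb E\|\mathcal A(y[p])-\theta\|^2+\beta \tag{1}$$

for every dataset $y$ and every $\theta$ in the ball. Here $p=c\epsilon\eta^2/\ln(N/(\eta\beta))$, $N$ is the number of possible reports, and $c$ is an absolute constant. The contributions are as follows.

- We introduce spectral localization release (SLR). Given any prior on datasets, one private output of SLR predicts every bounded quantity nearly as well as a subsample does (Theorem 4).
- We remove the prior to obtain (1) (Theorem 5). We also bound the error in all cells at once, losing a logarithmic factor in accuracy (Theorem 6).
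- We show that the rate $\epsilon/\log N$ is optimal for $\epsilon\ge N^{-1/3}$ (Theorem 7). Under approximate privacy, our rate matches a known lower bound.
- We derive a truthful posted-price lottery whose payments and map are both private (Theorem 8).

Dimension-free bounds of this strength were known for averages [4], [5]. To our knowledge, none was known for arbitrary algorithms. Our mechanism works with tables indexed by all datasets, and we make no efficiency claim.

## II. Preliminaries

This section describes the system model, the design objectives and a resampling operator.

### A. System Model

A report is an element of a finite set $\mathcal X$ of size $N$, and a dataset is a subset of $\mathcal X$. For an REM, a report consists of a worker's identity, a cell and a quantized reading. Thus $\log_2N$ is the length of one report in bits.

The target $\theta$ lies in the unit ball $\mathbb B$ of a finite-dimensional Euclidean space. For an REM on a set $\mathcal D$ of cells, scale the signal strength to $[0,1]$ and let $\|\theta\|^2$ be the average of its square over the cells. Then $\|\hat\theta-\theta\|^2$ is the average squared error of the map. In the Gaussian model of [1], its expectation for the Kriging map is the average Kriging variance.

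For random $\theta$, let $\operatorname{mmse}(\theta\mid O)=\mathbb E\|\theta-\mathbb E[\theta\mid O]\|^2$.

### B. Design Objectives

**Definition 1** (Differential privacy [6]). *A mechanism $M$ is $(\epsilon,\delta)$-differentially private if*
$$\Pr[M(y)\in E]\le e^\epsilon\Pr[M(y')\in E]+\delta$$
*for all events $E$ and all datasets $y,y'$ that differ by adding or removing one report.*

Throughout, $\epsilon\in(0,1]$ and $\eta,\beta\in(0,1/2]$. We treat two cases together.

- In the *pure case*, $\delta=0$.
- In the *approximate case*, $\delta\in(0,1/2]$, and accuracy is required only on datasets with at most $n$ reports, where $1\le n\le N$.

Privacy is always required on all datasets. In the two cases respectively, define

$$p^*=\frac{c\,\epsilon\,\eta^2}{\ln\frac N{\eta\beta}}\qquad\text{and}\qquad p^*=\frac{c\,\epsilon\,\eta}{\sqrt{\ln\frac N{\eta\beta\delta}\,\ln\frac n{\beta\delta}}}, \tag{2}$$

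where $c>0$ is a sufficiently small absolute constant. We aim to compete with a subsample of any given rate $p\in(0,p^*]$.

### C. Background on the Resampling Operator

Fix $r\in(0,1/2]$. Given a distribution $\pi$ on datasets, let $X\sim\pi$ and $Z=X[r]$. For a function $f$ on the support of $\pi$, define
$$a_f(z)=\mathbb E_\pi[f(X)\mid Z=z],\qquad (P_\pi f)(x)=\mathbb E\,a_f(x[r]),$$
with $a_f(z)=0$ if $z$ has probability zero. Since $\langle g,P_\pi f\rangle_\pi=\mathbb E[a_g(Z)a_f(Z)]$, the operator $P_\pi$ is self-adjoint and positive semidefinite. It fixes constants.

Call $\pi$ *settled* if every eigenvalue of $P_\pi$ on mean-zero functions is below $\eta$. A settled distribution satisfies

$$\mathbb E_\pi\|g(X)-\mathbb E_\pi g\|^2\le\frac1{1-\eta}\,\mathbb E_\pi\|g(X)-\psi(Z)\|^2 \tag{3}$$

for all vector-valued $g$ and $\psi$. Indeed, for a scalar mean-zero $g$, the best $\psi$ has error $\mathbb E_\pi g^2-\langle g,P_\pi g\rangle_\pi\ge(1-\eta)\mathbb E_\pi g^2$. Summing over coordinates gives (3).

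We also use the following bound for a uniform sign $u$ and $a,a'\in[-1,1]$:

$$\mathbb E_u\sqrt{(1+ua)(1+ua')}\le\sqrt{1-(a-a')^2/4}\le1-(a-a')^2/8. \tag{4}$$

The square of the left side is $\frac12\big(1+aa'+\sqrt{(1-a^2)(1-a'^2)}\big)$, so (4) follows from the AM–GM inequality.

## III. The SLR Design

We first design the mechanism for a dataset $Y$ drawn from a known, arbitrary prior. Section IV removes the prior.

### A. Overview

By (3), once the public posterior is settled, a subsample can add little to what the public knows. While the posterior is not settled, $P_\pi$ has an eigenfunction $f$ with a large eigenvalue. SLR releases one random bit with bias $f$ and updates the posterior. This is a localization scheme in the sense of Eldan [7] and Chen and Eldan [8].

The number of released bits can be enormous, so composition theorems do not help. The analysis instead rests on the eigenvalue equation, which writes $f$ as an average of predictions made from subsamples. A given report enters only an $r$-fraction of those predictions.

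Moreover, whenever a report changes the prediction made from a subsample $z$, the released bit provides evidence that separates $z$ from $z$ without that report. Such evidence is limited, because the smaller subsample is at least as likely as the larger one under *every* posterior. The total squared influence of a report is therefore typically $O(\log N)$, however long the process runs.

This yields privacy on typical inputs. A final step extends it to all inputs, using a likelihood envelope as in [9], amplification by subsampling [10], and a small failure weight as in [11].

### B. Detailed Design

Let $\rho=\epsilon/6$ and $\beta_0=\beta/24$.

- In the pure case, let $X=Y[\rho]$, $r=p/\rho$ and $\gamma=\beta_0$.
- In the approximate case, let $X=Y[\rho/2]$, $r=2p/\rho$ and $\gamma=\delta\beta_0^2$.

In both cases $X[r]$ is distributed as $Y[p]$. For small $c$, (2) gives $r\le1/2$ and, respectively,

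$$r\ln\frac{2eN}{\gamma r}\le\frac{\eta^2}{64}\qquad\text{and}\qquad 128\,r^2\ln\frac{eN}{\gamma r}\,\ln\frac n\gamma\le\eta^2. \tag{5}$$

Let $\mu$ be the distribution of $X$.

*1) Localization.* For each sign sequence $u=(u_1,\dots,u_\tau)$, we define weights $\omega_0,\dots,\omega_\tau$ on datasets, starting from $\omega_0=\mu$. Let $\pi_t$ be $\omega_t$ normalized to a distribution. Call $\omega_t$ settled if it is zero or $\pi_t$ is settled.

If $\omega_{t-1}$ is settled, set $a_t=0$ and $\lambda_t=1$. Otherwise, choose a mean-zero eigenfunction $f_t$ of $P_{\pi_{t-1}}$ with eigenvalue $\lambda_t\ge\eta$ and $\max|f_t|=\eta/4$, and set $a_t=a_{f_t}$. These choices depend only on $u_1,\dots,u_{t-1}$. For *every* dataset $x$, define

$$F_t(x)=\lambda_t^{-1}\,\mathbb E\,a_t(x[r]). \tag{6}$$

Then $|F_t|\le1/4$. In an unsettled step, $F_t=f_t$ on the support of $\omega_{t-1}$.

Set $\omega_t(x)=\omega_{t-1}(x)(1+u_tF_t(x))$, and replace this value by zero if it is below $\gamma\mu(x)$. The distribution of the released signs on input $x$ is
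$$q(u\mid x)=\prod_{t=1}^\tau\frac{1+u_tF_t(x)}2 .$$

Call $(x,u)$ *regular* if

$$q(u\mid x)\le e^{|T|}\,q(u\mid x\setminus T) \tag{7}$$

for all $T\subseteq x$ in the pure case, and for all singletons $T\subseteq x$ in the approximate case.

*2) Trimming.* In the pure case, let $\delta_0=0$ and
$$w(u\mid x)=\min_{T\subseteq x}e^{|T|}q(u\mid x\setminus T).$$

In the approximate case, let $\delta_0=\delta\beta_0$. Draw $H=x[1/2]$ and then $U\sim q(\cdot\mid H)$. Let $q'(\cdot\mid x)$ be the distribution of $U$, and let $\chi(x)$ be the probability that $(H,U)$ is not regular. Set
$$w(u\mid x)=\frac{\delta_0}{\delta_0+\chi(x)}\,q'(u\mid x).$$

*3) Release.* On input $y$, form the measure $\nu_y$ that gives weight $\mathbb E\,w(u\mid y[\rho])$ to each sign sequence $u$ and weight $\beta_0$ to a failure symbol $\bot$. SLR outputs a sample from $\nu_y$ after normalization.

The analysis uses an *ideal experiment*. Draw $Y$ and $X$ as above. Given $X$, independently draw $U\sim q(\cdot\mid X)$ and $Z=X[r]$. Let $\mathcal S$ be the event that $\omega_\tau(X)>0$ along $U$. By construction,

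$$\Pr[X=x,\ U=u,\ \mathcal S]=2^{-\tau}\omega_\tau(x). \tag{8}$$

We fix $\tau$ large enough for the following lemma.

**Lemma 1.** *The event $\mathcal S$ fails with probability at most $\gamma$. For all large $\tau$, the probability that $\mathcal S$ holds and $\omega_\tau$ is not settled is at most $\gamma$.*

*Proof:* Fix $x$ with $\mu(x)>0$. If its weight is first set to zero after a prefix of length $t$, that prefix has probability less than $\gamma2^{-t}$ under $q(\cdot\mid x)$. These prefixes form a prefix-free set, which proves the first claim.

Now let the signs be uniform, and put $\Phi_t=\sum_x\sqrt{\omega_t(x)}$. By (4), no term of $\Phi_t$ increases in expectation. In an unsettled step, some $x$ has $|F_t(x)|=\eta/4$ and $\omega_{t-1}(x)\ge\gamma\mu_{\min}$, where $\mu_{\min}$ is the least positive value of $\mu$. That step lowers $\Phi$ by at least $c_0=\eta^2\sqrt{\gamma\mu_{\min}}/128$ in expectation.

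Settled weights never change again, so $\omega_\tau$ is unsettled with probability at most $\Phi_0/(c_0\tau)$ under uniform signs. The total mass of $\omega_t$ never increases, since $\sum_x\omega_{t-1}(x)F_t(x)=0$. By (8), the same bound therefore applies to the event in the second claim. ■

### C. Cumulative Sensitivity

For $R\subseteq z$, define
$$\Delta_t(z,R)=a_t(z)-a_t(z\setminus R),\qquad V(z,R)=\sum_{t=1}^\tau\Delta_t(z,R)^2 .$$
The next theorem takes the place of a global sensitivity bound. Its right side does not depend on $\tau$.

**Theorem 1.** *In the ideal experiment, for every $j\ge1$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{R\subseteq Z,\ |R|=j}e^{V(Z,R)/8}\Big]\le\binom Nj .$$

*Proof:* Let $W_t(z)=\sum_x\omega_t(x)\Pr[x[r]=z]$. By (8), $\Pr[U=u,Z=z,\mathcal S]=2^{-\tau}W_\tau(z)$. The definitions of $a_t$ and $\omega_t$ give
$$W_t(z)\le W_{t-1}(z)\,(1+u_ta_t(z)).$$

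Fix $R\subseteq z$ and let $z'=z\setminus R$. Since $r\le1/2$, every $x$ satisfies $\Pr[x[r]=z]\le\Pr[x[r]=z']$. Hence $W_\tau(z)\le W_\tau(z')$, and
$$W_\tau(z)\le\sqrt{W_\tau(z)W_\tau(z')}\le\sqrt{W_0(z)W_0(z')}\prod_{t=1}^\tau\sqrt{(1+u_ta_t(z))(1+u_ta_t(z'))}.$$

Multiply the $t$-th factor by $e^{\Delta_t(z,R)^2/8}$. By (4), the result has mean at most one over a uniform $u_t$, given the earlier signs. Therefore
$$\sum_u2^{-\tau}W_\tau(z)\,e^{V(z,R)/8}\le\sqrt{W_0(z)W_0(z')}\le\frac{W_0(z)+W_0(z')}2 .$$

Sum over all pairs $(z,R)$ with $|R|=j$. A dataset occurs as $z$ in at most $\binom Nj$ pairs, and as $z'$ in at most $\binom Nj$ pairs. Since $W_0$ is a probability distribution, the theorem follows. ■

We next turn this bound into a bound on likelihood ratios.

**Theorem 2.** *In the ideal experiment, $(X,U)$ is regular with probability at least $1-3\gamma$.*

*Proof:* Fix $x$ and $T\subseteq x$, and write $\mathbb E_Z$ for the average over $Z=x[r]$. Since $Z\setminus T$ is distributed as $(x\setminus T)[r]$, (6) gives
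$$D_t:=F_t(x)-F_t(x\setminus T)=\lambda_t^{-1}\,\mathbb E_Z\,\Delta_t(Z,Z\cap T).$$

Let $\xi_t=u_t/(1+u_tF_t(x))$. Under $q(\cdot\mid x)$, it has conditional mean zero given the past, and $|\xi_t|\le4/3$. By Hoeffding's lemma, for any $s_t$ determined by $u_1,\dots,u_{t-1}$,

$$\mathbb E\exp\Big(\sum_ts_t\xi_t-\sum_ts_t^2\Big)\le1. \tag{9}$$

We have $(1+u_tF_t(x\setminus T))/(1+u_tF_t(x))=1-\xi_tD_t\ge3/5$. Since $-\ln(1-s)\le s+s^2$ for $s\le1/2$,

$$\ln\frac{q(u\mid x)}{q(u\mid x\setminus T)}\le\sum_t\big(\xi_tD_t+2D_t^2\big). \tag{10}$$

Both cases below use the elementary inequality

$$s\le\ln K+e^s/K\qquad(s\in\mathbb R,\ K>0). \tag{11}$$

*Pure case.* Define
$$L(z,R)=\sum_t\xi_t\Delta_t(z,R)/\lambda_t,\qquad G(z,R)=L(z,R)+2V(z,R)/\eta^2.$$
By Jensen's inequality, the right side of (10) is at most $\mathbb E_Z\,G(Z,Z\cap T)$. Note that $G(z,\emptyset)=0$.

Let $\kappa=\eta^2/64$. Since $(4\kappa^2+4\kappa)/\eta^2\le1/8$, convexity gives
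$$e^{\kappa G}\le\tfrac12e^{2\kappa L-4\kappa^2V/\eta^2}+\tfrac12e^{V/8}.$$
For fixed $x,z,R$, the first exponential on the right has mean at most one by (9). Theorem 1 controls the second. Consequently, the quantity
$$\Xi(x,u)=\mathbb E_Z\sum_{\emptyset\ne R\subseteq Z}N^{-|R|}e^{\kappa G(Z,R)}$$
satisfies $\mathbb E[\mathbf 1_{\mathcal S}\,\Xi(X,U)]\le\sum_{j\ge1}N^{-j}\binom Nj<2$. By Markov's inequality and Lemma 1, $\Xi(X,U)\le2/\gamma$ with probability at least $1-2\gamma$.

Suppose $\Xi(x,u)\le2/\gamma$, and let $T\subseteq x$ be any nonempty set. Whenever $R=Z\cap T$ is nonempty, apply (11) with $s=\kappa G(Z,R)-|R|\ln N$ and $K=2/(\gamma r)$. Since $\Pr[R\ne\emptyset]\le\mathbb E|R|=r|T|$,
$$\kappa\,\mathbb E_Z\,G(Z,Z\cap T)\le r|T|\ln N+r|T|\ln K+\frac{\Xi(x,u)}K\le r|T|\ln\frac{2eN}{\gamma r}\le\kappa|T|,$$
where the last step is (5). Thus (7) holds for all $T$ simultaneously.

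*Approximate case.* By Theorem 1 with $j=1$, Markov's inequality and Lemma 1, with probability at least $1-2\gamma$ the pair $(X,U)$ satisfies
$$\mathbb E_Z\sum_{i\in Z}e^{V(Z,\{i\})/8}\le N/\gamma .$$
Suppose this holds, and take $T=\{i\}$. The Cauchy–Schwarz inequality and (11) with $K=N/(\gamma r)$ give
$$\sum_tD_t^2\le\frac r{\eta^2}\,\mathbb E_Z\big[\mathbf 1_{i\in Z}V(Z,\{i\})\big]\le\frac{8r^2}{\eta^2}\ln\frac{eN}{\gamma r}=:v .$$
By (5), $v\le1/(16\ln(n/\gamma))\le1/4$.

For fixed $x$ and $i$, apply (9) with $s_t=D_t/(4v)$ to obtain
$$\Pr\Big[\sum_t\xi_tD_t\ge\tfrac12,\ \sum_tD_t^2\le v\Big]\le e^{-1/(16v)}\le\gamma/n .$$
A union bound over the at most $n$ reports of $x$ costs a further $\gamma$. Outside these events, the right side of (10) is at most one for every singleton $T$. ■

## IV. Theoretical Analysis

We begin with privacy, which holds on all datasets whether or not the prior is correct.

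**Theorem 3.** *SLR is $(\epsilon,\delta)$-differentially private.*

*Proof:* We first show that for every dataset $x$, report $i\notin x$ and event $E$,

$$w(E\mid x\cup\{i\})\le4\,w(E\mid x)+\delta_0. \tag{12}$$

In the pure case, restrict the minimum defining $w(u\mid x\cup\{i\})$ to sets that contain $i$. This gives $w(u\mid x\cup\{i\})\le e\,w(u\mid x)$.

In the approximate case, the half-sample of $x\cup\{i\}$ omits $i$ with probability $1/2$. Hence $\chi(x\cup\{i\})\ge\chi(x)/2$, so adding $i$ at most doubles the factor $\delta_0/(\delta_0+\chi)$. Applying (7) to regular pairs whose half-sample contains $i$ gives
$$q'(E\mid x\cup\{i\})\le\tfrac{1+e}2\,q'(E\mid x)+\chi(x\cup\{i\}).$$
Multiplying by $\delta_0/(\delta_0+\chi(x\cup\{i\}))$ yields (12).

Now let $y'=y\cup\{i\}$ with $i\notin y$. Conditioning on whether $i\in y'[\rho]$ and using (12), we get
$$(1-\rho)\,\nu_y(E)\le\nu_{y'}(E)\le(1+3\rho)\,\nu_y(E)+\rho\delta_0 .$$
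Both total masses are at least $\beta_0\ge\delta_0$. The mass of $\nu_{y'}$ is therefore between $1-\rho$ and $1+4\rho$ times that of $\nu_y$. After normalization, the privacy inequality holds in both directions with factor $(1+4\rho)/(1-\rho)\le e^{6\rho}=e^\epsilon$ and additive term at most $\delta_0/\beta_0=\delta$. ■

Trimming changes the output only slightly on data drawn from the prior.

**Lemma 2.** *The pairs $(Y,\mathrm{SLR}(Y))$ and $(Y,U)$ are within total variation distance $4\beta_0$.*

*Proof:* Let $\bar w_y=\mathbb E\,w(\cdot\mid y[\rho])$ have mass $1-s_y$. Both the distribution of $U$ given $Y=y$ and that of $\mathrm{SLR}(y)$ dominate $\bar w_y/(1+\beta_0)$. Their distance is thus at most $s_y+\beta_0$.

In the pure case, $w=q$ on regular pairs, so $\mathbb E s_Y\le3\gamma=3\beta_0$ by Theorem 2. In the approximate case, the same theorem gives $\mathbb E s_Y\le\mathbb E\chi(Y[\rho])/\delta_0\le3\gamma/\delta_0=3\beta_0$. ■

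We can now prove accuracy. A single output serves all targets, since SLR depends only on the prior of $Y$.

**Theorem 4.** *Let $p\le p^*$. For every prior on datasets and every random $\theta\in\mathbb B$ jointly distributed with $Y$,*
$$\operatorname{mmse}(\theta\mid\mathrm{SLR}(Y))\le\frac1{1-\eta}\operatorname{mmse}(\theta\mid Y[p])+\beta .$$
*In the approximate case, the prior must be supported on datasets of size at most $n$.*

*Proof:* In the ideal experiment, let $g(X)=\mathbb E[\theta\mid X]$ and $\psi(Z)=\mathbb E[\theta\mid Z]$. Decode $u$ as $\hat\theta(u)=\mathbb E_{\pi_\tau}g$. Use zero if $\omega_\tau=0$ or the output is $\bot$. All squared errors are at most $4$.

By (8), conditionally on $U=u$ and $\mathcal S$, the dataset $X$ has distribution $\pi_\tau$. Applying (3) when $\omega_\tau$ is settled and Lemma 1 otherwise, we obtain
$$\mathbb E\|g(X)-\hat\theta(U)\|^2\le\frac1{1-\eta}\,\mathbb E\|g(X)-\psi(Z)\|^2+8\gamma .$$

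Given $X$, the pair $(U,Z)$ is independent of $\theta$. Thus $\theta-g(X)$ is orthogonal to both differences above. Adding $\mathbb E\|\theta-g(X)\|^2$ gives
$$\mathbb E\|\theta-\hat\theta(U)\|^2\le\frac1{1-\eta}\operatorname{mmse}(\theta\mid Z)+8\gamma .$$

Both $U$ and $\mathrm{SLR}(Y)$ are independent of $\theta$ given $Y$. By Lemma 2, replacing one with the other adds at most $16\beta_0$. Finally, $8\gamma+16\beta_0\le\beta$. ■

The main theorem follows by a minimax argument.

**Theorem 5.** *Let $p\le p^*$, and let $\mathcal A$ be any algorithm, possibly randomized, from subsets of $\mathcal X$ to $\mathbb B$. There is an $(\epsilon,\delta)$-differentially private mechanism $M$ that satisfies (1) for every dataset $y$ and every $\theta\in\mathbb B$. In the approximate case, (1) is claimed for $|y|\le n$.*

*Proof:* Let $\mathcal O\subset\mathbb B$ be a finite $\zeta$-net with $\zeta=\beta/32$. Moving one of two points in $\mathbb B$ by $\zeta$ within $\mathbb B$ changes their squared distance by at most $4\zeta$.

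The private mechanisms with output in $\mathcal O$ form a polytope. Consider the zero-sum game in which one player picks such an $M$, the other picks $(y,\theta)$ with $\theta\in\mathcal O$, and the first pays
$$\mathbb E\|M(y)-\theta\|^2-\frac1{1-\eta}\,\mathbb E\|\mathcal A(y[p])-\theta\|^2 .$$

A mixed strategy of the second player is a prior on $(Y,\theta)$. Under it, the error of $\mathcal A$ is at least $\operatorname{mmse}(\theta\mid Y[p])$. Apply Theorem 4 with $\beta/2$, which only affects the constant $c$, and round the resulting estimate to $\mathcal O$. By Theorem 3 this response is private, and its expected payment is at most $\beta/2+4\zeta$.

By the minimax theorem, one mechanism pays at most $\beta/2+4\zeta$ against every pair $(y,\theta)$ with $\theta\in\mathcal O$. Passing to an arbitrary $\theta\in\mathbb B$ adds at most $12\zeta$. ■

For example, suppose an estimator with values in $\mathbb B$ uses $k\ge\ln(1/\beta)$ independent samples from a domain of size $K$. Attach an index to each of $n$ samples, so that $N=nK$. Let $\mathcal A$ run the estimator on the first $k$ retained samples, and output zero if there are fewer. Theorem 5 then gives a pure private estimator with at most twice the risk plus $O(\beta)$, for every distribution, once $n\ge Ck\ln(nK/\beta)/\epsilon$ for an absolute constant $C$.

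A DBA grants access one location at a time, so we also bound the largest error over the cells.

**Theorem 6.** *Let $\eta=1/2$ and $p\le p^*$. Let $\mathcal Y$ be a finite set of pairs $(y,\theta)$ with $\theta\in\mathbb R^m$, and with $|y|\le n$ in the approximate case. Suppose a deterministic algorithm $\mathcal A$ satisfies*
$$\Pr\big[|\mathcal A(y[p])_j-\theta_j|>\alpha\big]\le\beta/m$$
*for all $(y,\theta)\in\mathcal Y$ and all $j$. Let $k=\lceil5\ln(m/\beta)\rceil$. Then some $(\epsilon,\delta)$-differentially private $M$ satisfies, for all $(y,\theta)\in\mathcal Y$,*
$$\Pr\big[\|M(y)-\theta\|_\infty>(4k+1)\alpha\big]\le29\beta .$$

*Proof:* Fix a prior on $\mathcal Y$ and consider the ideal experiment. Let $h_j(x)$ be a median of $\mathcal A(x[r])_j$. If $|h_j(X)-\theta_j|>\alpha$, then $\mathcal A(Z)_j$ misses $\theta_j$ by more than $\alpha$ with conditional probability at least $1/2$. This event therefore has probability at most $2\beta/m$. It follows that the event $B_j=\{|\mathcal A(Z)_j-h_j(X)|>2\alpha\}$ has probability at most $3\beta/m$.

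Decode coordinate $j$ as the least median $\hat\theta_j$ of $h_j$ under $\pi_\tau$, using zero on failure. Suppose $\pi_\tau$ is settled. Let $b_j$ be the probability of $B_j$ under $\pi_\tau$, and let $t_s=\pi_\tau(h_j>\hat\theta_j+4\alpha s)\le1/2$. For $s\ge1$, apply (3) to
$$g=\mathbf 1[h_j>\hat\theta_j+4\alpha s],\qquad\psi=\mathbf 1[\mathcal A_j>\hat\theta_j+4\alpha s-2\alpha].$$
Outside $B_j$, these differ only if $4\alpha(s-1)<h_j(X)-\hat\theta_j\le4\alpha s$. Hence
$$t_s/2\le2(t_{s-1}-t_s+b_j).$$
Iterating gives $t_k\le(4/5)^k+4b_j\le\beta/m+4b_j$. The lower tail is symmetric.

Average over $U$ using (8), and sum over both tails and all coordinates. This contributes at most $26\beta$. The events $|h_j(X)-\theta_j|>\alpha$ contribute $2\beta$. Lemmas 1 and 2 contribute $2\gamma+4\beta_0\le\beta$.

The decoded vector lies in a finite set that does not depend on the prior. The minimax argument of Theorem 5 completes the proof. ■

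Finally, the rate in Theorem 5 cannot be improved in general. The proof is a packing argument in the style of [12].

**Theorem 7.** *Let $N$ be sufficiently large and $N^{-1/3}\le\epsilon\le1$. Suppose that, at rate $p$, every algorithm $\mathcal A$ admits an $(\epsilon,0)$-differentially private $M$ satisfying (1) with $\eta=1/2$ and $\beta=1/10$. Then $p=O(\epsilon/\ln N)$.*

*Proof:* Let $k=\lceil3/p\rceil\le4/p$. If $k>\sqrt N$, then $p<4/\sqrt N=O(\epsilon/\ln N)$.

Otherwise, choose $K=\lfloor\sqrt N\rfloor$ disjoint datasets $y_1,\dots,y_K$ of size $k$. Let $\mathcal A$ output the unit vector $\mathbf e_j$ on nonempty subsets of $y_j$, and zero elsewhere. Its error on $(y_j,\mathbf e_j)$ is $(1-p)^k<1/20$, so the error of $M$ is at most $1/5$.

By Markov's inequality, $\|M(y_j)-\mathbf e_j\|^2<1/2$ with probability at least $3/5$. These $K$ output sets are disjoint. Privacy gives each of them probability at least $\frac35e^{-\epsilon k}$ under $M(\emptyset)$. Thus $\epsilon k\ge\ln(3K/5)$, which proves the claim. ■

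For approximate privacy, we use a theorem of Steinke and Ullman [13]. When $2^{-\Omega(n)}\le\delta\le n^{-1-\Omega(1)}$, privately estimating the mean of $n$ vectors in $\{\pm1\}^d$ to expected average error $1/10$ per coordinate requires $n=\Omega(\sqrt{d\ln(1/\delta)}/\epsilon)$.

A $p$-subsample estimates this mean with average squared error at most $1/(pn)$. Take $N=n2^d$, $n=\lceil400/p\rceil$, $\eta=1/2$ and $\beta=1/200$. In the stated range of $\delta$, (1) then forces $p=O(\epsilon/\sqrt{d\ln(1/\delta)})$. This matches (2) up to a constant when $d\ge\ln(1/\delta)$.

## V. Application to Crowdsourced REM Construction

We now combine the release with a simple hiring rule. Let $\mathcal A$ be any map construction algorithm with output in $[0,1]^{\mathcal D}$, such as Ordinary Kriging with a fitted variogram followed by clipping. Let $M$ be the mechanism of Theorem 5 for $(1,0)$-privacy, clipped to $[0,1]^{\mathcal D}$. Its rate is $p_1=c\eta^2/\ln(N/(\eta\beta))$.

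The DBA has budget $B$. It fixes a price $b^*$ and a hiring probability $s\le\epsilon/5$ before seeing the bids. Let $y$ consist of the reports that workers bidding at most $b^*$ would submit.

The DBA draws the winner set $\mathcal W$ as $y[s]$ conditioned on $|\mathcal W|\le B/b^*$. This draw requires only the workers' identities. It pays each winner $b^*$, collects their reports and publishes $M(\mathcal W)$.

**Theorem 8.** *This mechanism is truthful in bids, individually rational and budget feasible. If one worker changes her bid, location and reading, the joint distribution of the map and all other workers' outcomes changes by a factor of at most $e^\epsilon$. If $s|y|b^*\le B/2$, then for every true map $\theta\in[0,1]^{\mathcal D}$,*
$$\mathbb E\|M(\mathcal W)-\theta\|^2\le\frac1{1-\eta}\,\mathbb E\|\mathcal A(y[sp_1])-\theta\|^2+\beta+e^{-B/(6b^*)} .$$

*Proof:* A bid determines only whether the worker enters a lottery at a fixed price. This gives truthfulness and individual rationality. The cap on $|\mathcal W|$ enforces the budget.

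Let $o=s/(1-s)\le\epsilon/4$. Each feasible winner set has probability proportional to $o^{|\mathcal W|}$. Start with worker $i$ ineligible, and fix the set of other winners and the published map. Making $i$ eligible multiplies the weight of this outcome by a factor in $[1,1+eo]$, because $M$ is $(1,0)$-private. It multiplies the normalizing constant by a factor in $[1,1+o]$. Any two inputs of worker $i$ therefore give probabilities within a factor $(1+eo)(1+o)\le e^\epsilon$.

Without the conditioning, the error bound follows by averaging (1) over $\mathcal W=y[s]$. By a Chernoff bound, the cap is exceeded with probability at most $e^{-B/(6b^*)}$. The loss is at most one, so conditioning adds at most this amount. ■

For fixed $\eta$, the private DBA thus spends $O(\log(N/\beta))$ times as much in expectation as a non-private DBA that runs $\mathcal A$ on a lottery of rate $sp_1$. This factor does not depend on $\epsilon$, which limits only the hiring probability. The comparison is with that lottery, and Theorem 8 makes no claim against the best winner set of cost $B$.

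## VI. Related Work

Private mechanism design began with McSherry and Talwar [2], and Hu and Zhang [1] applied it to REM construction. The privacy notion in Theorem 8 is joint differential privacy [14], with the map added to the other workers' view.

Private interpolation has been studied for particular estimators. Smith *et al.* [15] protect the readings in Gaussian process regression, and Honkela and Melkas [16] also protect the locations. Maciazek [17] analyzes the privacy of posterior sampling. For least squares, Brown *et al.* [18] assume bounded leverage and residuals, while Anderson *et al.* [19] assume Gaussian covariates. These methods are efficient, unlike SLR, but each is tied to its model.

The closest quantitative results concern averages. Nikolov, Talwar and Zhang [4] and Nikolov [5] release the mean of $n$ bounded vectors with dimension-free squared error. Their bounds are of order $\sqrt{\log N\log(1/\delta)}/(\epsilon n)$ and $\log N/(\epsilon n)$, respectively. Taking $\mathcal A$ to be a sample mean in Theorem 5 recovers both, up to the arguments of the logarithms.

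Those results can be applied to a nonlinear estimator on $k$ samples by treating each block of $k$ samples as one report. The report space then has size $N^k$, so the required data grows like $k^{3/2}$ or $k^2$. Theorem 5 makes the growth nearly linear in $k$ and gives a multiplicative error guarantee.

Among general transformations, sample-and-aggregate [3] introduced the subsample as a benchmark. Recent wrappers handle real-valued black boxes [20] and monotone statistics [21]. Reductions from robust estimation [22] pay for the output dimension, and Bun *et al.* [23] relate privacy to other stability notions with polynomial overhead.

Several techniques used here have earlier sources. Updating a public model until it explains the data underlies private multiplicative weights [24]. Decomposing a measure by small random tilts comes from [7], [8]. Likelihood envelopes appear in [9], and Fitzsimons [25] applies one to a multiplicative-weights transcript to obtain pure private query release. The new steps are to localize along eigenfunctions of the resampling operator and to bound each report's total influence as in Theorem 1.

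## VII. Conclusion

Over a report space of size $N$, any bounded estimator can be matched in squared error by a pure private mechanism, at the cost of subsampling at rate about $\epsilon/\log N$. This holds in every output dimension, and the rate is optimal in general. A DBA can therefore in principle protect its published map without bounding the sensitivity of the construction algorithm. It remains open which estimators admit such a mechanism in polynomial time.

## References

[1] Y. Hu and R. Zhang, "Differentially-private incentive mechanism for crowdsourced radio environment map construction," in *IEEE INFOCOM*, 2019.

[2] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[3] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *STOC*, 2007.

[4] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," in *STOC*, 2013.

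[5] A. Nikolov, "Private query release via the Johnson–Lindenstrauss transform," in *SODA*, 2023.

[6] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[7] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[8] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," in *FOCS*, 2022.

[9] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," preprint, 2018.

[10] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" in *FOCS*, 2008.

[11] J. Liu and K. Talwar, "Private selection from private candidates," in *STOC*, 2019.

[12] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *STOC*, 2010.

[13] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, vol. 7, no. 2, 2016.

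[14] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," in *ITCS*, 2014.

[15] M. T. Smith, M. A. Álvarez, M. Zwiessele, and N. D. Lawrence, "Differentially private regression with Gaussian processes," in *AISTATS*, 2018.

[16] A. Honkela and L. Melkas, "Gaussian processes with differential privacy," arXiv:2106.00474, 2021.

[17] T. Maciazek, "Differential privacy of Gaussian process posterior sampling," arXiv:2606.17995, 2026.

[18] G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, and A. Smith, "Insufficient statistics perturbation: Stable estimators for private least squares," in *COLT*, 2024.

[19] P. Anderson, A. Bakshi, M. Majid, and S. Tiegel, "Sample-optimal private regression in polynomial time," arXiv:2503.24321, 2025.

[20] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," arXiv:2503.19268, 2025.

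[21] G. Brown, E. Linder, M. Majid, and V. Singhal, "Privately estimating monotone statistics in polynomial time," arXiv:2605.27912, 2026.

[22] H. Asi, J. Ullman, and L. Zakynthinou, "From robustness to privacy and back," in *ICML*, 2023.

[23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," in *STOC*, 2023.

[24] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *FOCS*, 2010.

[25] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," preprint, 2026.
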